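\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{{\mathbb R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\mxmz}{\operatorname*{maximize}}
\newcommand{\mnmz}{\operatorname*{minimize}}
\newcommand{\st}{\quad\text{subject to}\quad}

\title{A short proof of the reduction to one equation\\ for projections onto the restricted simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the worst-case distribution in a ball around a finite probability vector. Adam and M\'acha showed, for five divergences and the Euclidean distance, that it is determined by a zero of an explicit real function. We prove all six cases by one short argument. The candidate distributions form a path from a point outside the ball to its centre, and any point where this path meets the boundary is optimal. We use only the intermediate value theorem and the fact that a convex function lies above its tangents. We also recover the bounds on the zeros, the convexity properties of the functions and the projection onto the simplex with upper bounds.
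\end{abstract}

\section{Introduction}

Maximizing an expectation over all distributions close to a given one is a basic step in robust optimization \cite{BT}, risk measurement \cite{BC}, reinforcement learning \cite{FCG} and stochastic dynamic programming \cite{PMK}. For a cost vector $\bm c\in\R^n$, the problem is
\begin{equation}\label{eq:problem}
\mxmz_{\bm p\in\Delta}\ \bm c^\top\bm p \st D(\bm p)\le\rho,
\end{equation}
where $\Delta=\{\bm p\ge0\mid\sum_ip_i=1\}$ and $D(\bm p)$ measures the distance from a nominal distribution $\bm q$. The classical case is the Kullback--Leibler divergence. There one takes $p_i$ proportional to $q_ie^{c_i/\mu}$ and tunes $\mu$ until $D(\bm p)=\rho$; see \cite[Section 4]{BC}.

Similar recipes are known for other distances. Filippi, Capp\'e and Garivier \cite{FCG} obtained the equation for the Burg entropy from the Lagrangian. Ben-Tal et al.\ \cite{BT} and Breuer and Csisz\'ar \cite{BC} treated general divergences by convex duality, and Duchi and Namkoong \cite{DN} reduced the dual to one variable for power divergences of order above one. Pichler and Schlotter \cite{PS}, extending \cite{DPR}, handled R\'enyi divergences by H\"older's inequality and its reverse. De Bock \cite{DB} gave an elementary derivation of a closed form for the modified $\chi^2$-distance. Philpott, de Matos and Kapelevich \cite{PMK} solved the Euclidean case.

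Adam and M\'acha \cite{AM} reduced \eqref{eq:problem} to one explicit equation for six distances, and did the same for the projection onto the simplex with upper bounds. This main result is spread over their Theorems 3.1--3.8. Their proof starts from the Karush--Kuhn--Tucker (KKT) system and eliminates the multipliers separately for each distance.

In this paper, we prove all of these theorems, together with Proposition 4.1 and Lemma B.1 of \cite{AM}. The idea is to pass to the limit in the distributions rather than in the equations. Several of the equations are singular at an end of their domain, each in its own way. The distributions are not: for all five divergences they can be written as
\begin{equation}\label{eq:path}
p_i(t)=\frac{q_i\,f(b_i/t)}{\sum_jq_j\,f(b_j/t)},\qquad b_i=\max_jc_j-c_i,\qquad t>0,
\end{equation}
with $f(0)=1$ and $f(\infty)=0$. Both ends of this path are evident, and neither depends on the divergence. The optimality test that we combine with \eqref{eq:path} is classical. It is the easy, sufficient half of the multiplier rule (compare \cite{Ev}), and we prove it in one line.

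Section \ref{sec:problem} fixes the setting and Section \ref{sec:results} states the theorems. Section \ref{sec:numerics} gives the properties needed for solving the equations, and Section \ref{sec:comparison} compares our argument with earlier ones. The proofs are collected in the Appendix and rely on none of the cited results.

\section{Problems from distributionally robust optimization}\label{sec:problem}

We study \eqref{eq:problem} for two kinds of balls of radius $\varepsilon>0$:
\begin{align}
D(\bm p)&=\sum_{i=1}^nq_i\,\phi\Big(\frac{p_i}{q_i}\Big), &\rho&=\varepsilon, \tag{DRO1}\label{eq:dro1}\\
D(\bm p)&=\norm{\bm p-\bm q}^2, &\rho&=\varepsilon^2. \tag{DRO2}\label{eq:dro2}
\end{align}
The norm is Euclidean, and $\phi$ is one of the strictly convex functions $\phi_1,\dots,\phi_5$ in Table \ref{tab:data}. Their values at zero are defined as limits, so $\phi_1(0)=0$ and $\phi_2(0)=\phi_4(0)=+\infty$. In every case $D(\bm q)=0$.

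\subsection{Relation to projections}

Suppose that $\bm p$ is the unique solution of \eqref{eq:problem}. Then every other $\bm r\in\Delta$ with $\bm c^\top\bm r\ge\bm c^\top\bm p$ has $D(\bm r)>\rho\ge D(\bm p)$. Hence $\bm p$ is also the projection of $\bm q$, in the sense of $D$, onto the simplex cut by one linear inequality.

\subsection{Notation and standing assumption}

Let $\cmax$ and $\cmin$ be the largest and the smallest entry of $\bm c$, and put
$$
R=\cmax-\cmin,\qquad b_i=\cmax-c_i,\qquad I=\{i\mid b_i=0\}.
$$
We write $x_+=\max(x,0)$. For an index set $S$, we write $q_S=\sum_{i\in S}q_i$ and $c_S=\sum_{i\in S}c_i$. For \eqref{eq:dro1} and \eqref{eq:dro2} we make the same assumption as \cite{AM}.

\begin{assumption}\label{ass}
We have $\bm q\in\Delta$, all $q_i$ are positive, and $R>0$.
\end{assumption}

\section{Reduction of the problems to one equation}\label{sec:results}

\subsection{Worst case for $\phi$-divergences}

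The five functions of \cite{AM} are
\begin{align*}
h_1(\mu)&=\sum_iq_ie^{c_i/\mu}\Big(\frac{c_i}{\mu}-\log\Big(\sum_jq_je^{c_j/\mu}\Big)-\varepsilon\Big), &&\mu>0,\\
h_2(\lambda)&=\sum_iq_i\log(\lambda-c_i)+\log\Big(\sum_i\frac{q_i}{\lambda-c_i}\Big)-\varepsilon, &&\lambda>\cmax,\\
h_3(\lambda)&=2\sum_i\frac{q_i}{\lambda-c_i}-(2-\varepsilon)\Big(\sum_i\frac{q_i}{(\lambda-c_i)^2}\Big)^{1/2}, &&\lambda>\cmax,\\
h_4(\lambda)&=\Big(\sum_iq_i\sqrt{\lambda-c_i}\Big)\Big(\sum_i\frac{q_i}{\sqrt{\lambda-c_i}}\Big)-1-\varepsilon, &&\lambda>\cmax,\\
h_5(\lambda)&=\sum_iq_i(c_i+\lambda)_+^2-(1+\varepsilon)\Big(\sum_iq_i(c_i+\lambda)_+\Big)^2, &&\lambda>-\cmax.
\end{align*}
In each case, $t\in(0,\infty)$ denotes the distance of the variable from the left end of its domain.

\begin{table}[!ht]
\centering
\caption{The divergences, the parameter $t$, the weights and the bounds on the zeros.}
\label{tab:data}
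\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llllll@{}}\toprule
$k$ & Name & $\phi_k(y)$ & $t$ & $w_i$ & $T_k$\\\midrule
1 & Kullback--Leibler & $y\log y$ & $\mu$ & $e^{c_i/\mu}$ & $R/\varepsilon$\\
2 & Burg & $-\log y$ & $\lambda-\cmax$ & $(\lambda-c_i)^{-1}$ & $R/\varepsilon$\\
3 & Hellinger & $(\sqrt y-1)^2$ & $\lambda-\cmax$ & $(\lambda-c_i)^{-2}$ & $(2-\varepsilon)R/\varepsilon$\\
4 & $\chi^2$ & $(y-1)^2/y$ & $\lambda-\cmax$ & $(\lambda-c_i)^{-1/2}$ & $R/(2\varepsilon+\varepsilon^2)$\\
5 & Modified $\chi^2$ & $(y-1)^2$ & $\lambda+\cmax$ & $(c_i+\lambda)_+$ & $(1+\varepsilon)R/\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[$\phi$-divergences]\label{thm:phi}
Under Assumption \ref{ass}, consider \eqref{eq:dro1} with $\phi=\phi_k$. Let $\hat p_i=q_i/q_I$ for $i\in I$ and $\hat p_i=0$ otherwise. If $D(\hat{\bm p})\le\varepsilon$, then $\hat{\bm p}$ is optimal. If $D(\hat{\bm p})>\varepsilon$, then $h_k$ has a zero, every zero satisfies $0<t\le T_k$, and at every zero
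\begin{equation}\label{eq:weights}
p_i=\frac{q_iw_i}{Z},\qquad Z=\sum_jq_jw_j,
\end{equation}
is the unique optimal solution.
\end{theorem}

This contains Theorems 3.1--3.6 of \cite{AM}, where the bounds $T_1,T_2,T_3$ appear. The bounds $T_4,T_5$ come from the same computation. For $k=1$ and $k=3$, the hypotheses $\varepsilon<-\log q_I$ and $\varepsilon<2-2\sqrt{q_I}$ are also imposed there. They only restate $D(\hat{\bm p})>\varepsilon$.

\subsection{Worst case for the Euclidean norm}

The next statement contains Theorem 3.7 and Lemma B.1 of \cite{AM}.

\begin{theorem}[$l_2$ norm]\label{thm:l2}
Under Assumption \ref{ass}, consider \eqref{eq:dro2}. Let $\hat p_i=q_i+(1-q_I)/|I|$ for $i\in I$ and $\hat p_i=0$ otherwise. If $\norm{\hat{\bm p}-\bm q}\le\varepsilon$, then $\hat{\bm p}$ is optimal. Otherwise the system
\begin{subequations}\label{eq:system}
\begin{align}
\sum_i\big(\min(\lambda-c_i,\mu q_i)\big)^2-\varepsilon^2\mu^2&=0,\label{eq:sysa}\\
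\sum_i\min(\lambda-c_i,\mu q_i)&=0\label{eq:sysb}
\end{align}
\end{subequations}
has a solution with $\mu>0$, and for every such solution
\begin{equation}\label{eq:threshold}
p_i=\Big(q_i+\frac{c_i-\lambda}{\mu}\Big)_+
\end{equation}
is the unique optimal solution. For each $\mu>0$, the only solution of \eqref{eq:sysb} is
\begin{equation}\label{eq:lambda}
\lambda(\mu)=\max_{\emptyset\ne S\subseteq\{1,\dots,n\}}\frac{c_S-\mu(1-q_S)}{|S|}.
\end{equation}
\end{theorem}

Let $h_6(\mu)$ be the left-hand side of \eqref{eq:sysa} at $\lambda=\lambda(\mu)$. By \eqref{eq:lambda}, the function $h_6$ is continuous and system \eqref{eq:system} becomes the single equation $h_6(\mu)=0$. Formula \eqref{eq:lambda} is the unsorted form of the familiar threshold for the projection onto the simplex \cite{HWC,Co}.

\subsection{Projection onto the simplex with bounds}

For an arbitrary $\bm q\in\R^n$, consider
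\begin{equation}\tag{SIMPLEX}\label{eq:box}
\mnmz_{\bm p}\ \tfrac12\norm{\bm p-\bm q}^2\st\sum_ip_i=1,\quad l_i\le p_i\le u_i.
\end{equation}
Write $\clip_{[l,u]}(x)$ for the point of $[l,u]$ nearest to $x$. The following is Theorem 3.8 of \cite{AM}, stated there without proof. It is classical for the quadratic knapsack problem \cite{HKL}.

\begin{theorem}[Simplex with bounds]\label{thm:box}
If \eqref{eq:box} is feasible, then
$$
h_7(\lambda)=\sum_i\clip_{[l_i,u_i]}(q_i-\lambda)-1
$$
has a real zero. At every zero, $p_i=\clip_{[l_i,u_i]}(q_i-\lambda)$ is the unique optimal solution.
\end{theorem}

\section{Consequences for numerical methods}\label{sec:numerics}

Suppose that $\hat{\bm p}$ is infeasible. The proof of Theorem \ref{thm:phi} shows that $h_1$, $h_2$, $-h_3$, $h_4$ and $h_5$ have the sign of $D(\bm p(t))-\varepsilon$. This quantity is positive for small $t$ and negative for $t>T_k$. Bisection on $(0,T_k]$ therefore applies to all five divergences. For Newton's method, \cite[Proposition 4.1]{AM} supplies the following properties. They are not needed for the theorems above.

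\begin{proposition}\label{prop:shape}
Let Assumption \ref{ass} hold, and let $\hat{\bm p}$ be infeasible for the problem in question.
\begin{itemize}\itemsep0pt
\item The function $h_4$ is convex and decreasing.
\item Let $h$ be $h_5$ as a function of $t=\lambda+\cmax$, or $h_6$ as a function of $t=\mu$. Then there is $t_0>0$ such that $h$ is positive on $(0,t_0)$, and concave and decreasing on $(t_0,\infty)$.
\end{itemize}
\end{proposition}

\section{Comparison with earlier proofs}\label{sec:comparison}

The only earlier proof known to us that covers all six distances and the bounds $T_1,T_2,T_3$ is the one in \cite{AM}. Table \ref{tab:compare} shows what replaces each of its steps.

\begin{table}[!ht]
\centering
\caption{The steps of the two proofs.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.17\textwidth}p{0.44\textwidth}p{0.31\textwidth}@{}}\toprule
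Step & Proof in \cite{AM} & Present proof\\\midrule
Large radius & Vanishing multiplier and an auxiliary minimization & $\bm c^\top\hat{\bm p}=\cmax$\\
Existence of a zero & Three separate estimates of singular limits for $k\le3$; existence of multipliers under Slater's condition for the rest & The path joins $\hat{\bm p}$ to $\bm q$\\
Optimality & Six reductions of the KKT system, two under a provisional positivity assumption & Inequality \eqref{eq:tangent} and one derivative per distance\\
Bounds $T_k$ & A separate estimate of each $h_k$ & One bound on $p_i/q_i$\\
The map $\lambda(\mu)$ & Implicit definition and a subsequence argument & Formula \eqref{eq:lambda}\\
\bottomrule
\end{tabular}
\end{table}

The other known routes also contain steps that we avoid. Those of \cite{BT,DN} and the general theory in \cite{BC} rest on convex duality. The H\"older argument of \cite{PS} includes the Hellinger and modified $\chi^2$ balls. It treats orders above and below one separately, and it needs an analysis of when the dual infimum is attained \cite[Proposition 15]{PS}. The elementary proof in \cite{DB} covers $k=5$. It solves a relaxed problem for each candidate support, orders the critical radii and identifies the optimal support by moving mass. Our proofs of the theorems involve no dual problem and never determine the optimal support.

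These works prove more in other directions, such as general probability spaces or closed forms, and the comparison concerns only the statements of Section \ref{sec:results}. For the Kullback--Leibler divergence alone, our argument is essentially the classical one recalled in the introduction. The gain is that \eqref{eq:path} and \eqref{eq:lambda} make the other five distances equally easy, within one proof.

\appendix

\section{Proofs}

\subsection{Common part of Theorems \ref{thm:phi} and \ref{thm:l2}}

In both theorems, $\hat{\bm p}\in\Delta$ is supported on $I$. It thus attains $\cmax$, the largest value of the objective on $\Delta$, and is optimal whenever it is feasible. From now on, let
$$
0=D(\bm q)<\rho<D(\hat{\bm p})\le+\infty.
$$
In both problems $D(\bm p)=\sum_id_i(p_i)$, where $d_i(x)=q_i\phi(x/q_i)$ or $d_i(x)=(x-q_i)^2$. Each $d_i$ is continuous as a map from $[0,\infty)$ to $(-\infty,+\infty]$ and strictly convex where it is finite.

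\begin{lemma}\label{lem:path}
Let $\bm p:(0,\infty)\to\Delta$ be a continuous path along which all $d_i$ are finite and differentiable. Suppose that:
\begin{enumerate}\itemsep0pt
\item[\rm(P1)] $\bm p(t)\to\hat{\bm p}$ as $t\downarrow0$, and $\bm p(t)\to\bm q$ as $t\to\infty$;
\item[\rm(P2)] for each $t$ there are $\alpha\in\R$ and $\beta>0$ such that $d_i'(p_i(t))\ge\alpha+\beta c_i$ for all $i$, with equality if $p_i(t)>0$.
\end{enumerate}
Then $D(\bm p(t))=\rho$ for some $t$, and for every such $t$ the point $\bm p(t)$ is the unique solution of \eqref{eq:problem}.
\end{lemma}

\begin{proof}
The continuous function $D(\bm p(t))$ has the limits $D(\hat{\bm p})>\rho$ and $0<\rho$, so it takes the value $\rho$. Let $\bm p=\bm p(t)$ be such a point, and let $\bm r\ne\bm p$ be feasible. Then
\begin{equation}\label{eq:tangent}
0\ge D(\bm r)-D(\bm p)>\sum_id_i'(p_i)(r_i-p_i)\ge\sum_i(\alpha+\beta c_i)(r_i-p_i)=\beta\,\bm c^\top(\bm r-\bm p).
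\end{equation}
The strict inequality is strict convexity. The next one is (P2), since $r_i-p_i\ge0$ when $p_i=0$. Hence $\bm c^\top\bm r<\bm c^\top\bm p$.
\end{proof}

\subsection{Paths for Theorems \ref{thm:phi} and \ref{thm:l2}}

\begin{proof}[Proof of Theorem \ref{thm:phi}]
Define $\bm p(t)$ by \eqref{eq:weights} for all $t>0$, and put $y_i=p_i/q_i=w_i/Z$. We have $w_i/\max_jw_j=f(b_i/t)$, with $f$ as listed below. The other columns follow by substitution, using $\sum_iq_i=\sum_iq_iy_i=1$.
$$
\renewcommand{\arraystretch}{1.35}
\begin{array}{@{}lllll@{}}\toprule
k & f(x) & d_i'(p_i)=\phi_k'(y_i) & D=D(\bm p(t)) & h_k\\\midrule
1 & e^{-x} & 1+\log y_i=1-\log Z+c_i/\mu & \sum p_i\log y_i & Z\,(D-\varepsilon)\\
2 & (1+x)^{-1} & -y_i^{-1}=Z\,(c_i-\lambda) & -\sum q_i\log y_i & D-\varepsilon\\
3 & (1+x)^{-2} & 1-y_i^{-1/2}=1+\sqrt Z\,(c_i-\lambda) & 2-2\sum q_i\sqrt{y_i} & -\sqrt Z\,(D-\varepsilon)\\
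4 & (1+x)^{-1/2} & 1-y_i^{-2}=1+Z^2(c_i-\lambda) & \sum q_i/y_i-1 & D-\varepsilon\\
5 & (1-x)_+ & 2y_i-2=2(c_i+\lambda)_+/Z-2 & \sum p_iy_i-1 & Z^2(D-\varepsilon)\\
\bottomrule
\end{array}
$$

The path has the form \eqref{eq:path}, whose denominator is at least $q_I>0$, so it is continuous. As $t\to\infty$, all $f(b_i/t)$ tend to $1$. As $t\downarrow0$, they equal $1$ on $I$ and tend to $0$ off $I$. This is (P1). The derivative column gives (P2); for $k=5$, use $(c_i+\lambda)_+\ge c_i+\lambda$, with equality if $p_i>0$. By the last column, $h_k=0$ if and only if $D=\varepsilon$. Lemma \ref{lem:path} now proves everything except the bound on $t$.

For the bound, let $m=\min_jw_j/\max_jw_j=f(R/t)$. Since $Z$ is an average of the $w_j$, we have $m\le y_i\le1/m$, where $1/0=\infty$. At a zero of $h_k$, the column for $D$ therefore gives
\begin{align*}
k=1,2:&\quad \varepsilon\le-\log m\le R/t,\\
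k=3:&\quad \varepsilon\le2-2\sqrt m=2R/(t+R),\\
k=4,5:&\quad f(R/t)=m\le1/(1+\varepsilon).
\end{align*}
Solving for $t$ yields $t\le T_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l2}]
For $\mu>0$, the vector \eqref{eq:threshold} satisfies $\mu(q_i-p_i)=\min(\lambda-c_i,\mu q_i)$. Thus \eqref{eq:sysa} says that $D(\bm p)=\varepsilon^2$, and \eqref{eq:sysb} says that $\bm p\in\Delta$. Taking the minimum over all index sets $S$, we have
$$
\sum_i\min(\lambda-c_i,\mu q_i)=\min_S\big(|S|\lambda-c_S+\mu(1-q_S)\big).
$$
The empty set contributes $\mu>0$. The other terms are affine and strictly increasing in $\lambda$, so the minimum vanishes exactly at the largest of their zeros. This proves \eqref{eq:lambda}. Inserting it into \eqref{eq:threshold} gives a continuous path $\bm p(\mu)$ in $\Delta$.

For large $\mu$, the maximum in \eqref{eq:lambda} is attained at $S=\{1,\dots,n\}$, since all other terms tend to $-\infty$. So $\lambda(\mu)$ is eventually constant and $\bm p(\mu)\to\bm q$. At $\mu=0$, the maximizers are exactly the nonempty subsets of $I$, and among these $I$ is the best for $\mu>0$. So for small $\mu$ we have $\lambda(\mu)=\cmax-\mu(1-q_I)/|I|$, and
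$$
p_i(\mu)=\Big(q_i+\frac{1-q_I}{|I|}-\frac{b_i}{\mu}\Big)_+\to\hat p_i\qquad\text{as }\mu\downarrow0.
$$
This is (P1). Finally, $d_i'(p_i)=2(p_i-q_i)\ge2(c_i-\lambda)/\mu$, with equality if $p_i>0$. This is (P2), and Lemma \ref{lem:path} applies.
\end{proof}

\subsection{Clipping for Theorem \ref{thm:box}}

\begin{proof}[Proof of Theorem \ref{thm:box}]
Let $\bm r$ be feasible. Then $h_7(\lambda)\ge0$ when $q_i-\lambda\ge r_i$ for all $i$, and $h_7(\lambda)\le0$ when $q_i-\lambda\le r_i$ for all $i$. Being continuous, $h_7$ has a zero. At any zero, $\bm p$ is feasible and is the unique minimizer of $\sum_i(x_i-q_i+\lambda)^2$ over the box $\prod_i[l_i,u_i]$. On the hyperplane $\sum_ix_i=1$, this sum differs from $\norm{\bm x-\bm q}^2$ by a constant.
\end{proof}

\subsection{Convexity in Proposition \ref{prop:shape}}

The pairing of terms for $h_4$ and the factorization of $h_5'$ and $h_6'$ follow \cite{AM}. We shorten the computations for $h_4$ and $h_6$.

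\begin{proof}[Proof for $h_4$]
Expand the product and average the terms $(i,j)$ and $(j,i)$. This gives
$$
h_4(\lambda)+1+\varepsilon=\sum_{i,j}q_iq_j\cosh a_{ij}(\lambda),\qquad
a_{ij}(\lambda)=\frac12\Big|\log\frac{\lambda-c_i}{\lambda-c_j}\Big|=\frac12\int_{\min(c_i,c_j)}^{\max(c_i,c_j)}\frac{dx}{\lambda-x}.
$$
If $c_i=c_j$, then $a_{ij}=0$. Otherwise $a_{ij}$ is positive, convex and decreasing in $\lambda$, like the integrand, and at least one such pair exists. The claim follows because $\cosh$ is convex and increasing on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof for $h_5$ and $h_6$]
We have $h_5=Z^2(D-\varepsilon)$ with $Z=\sum_iq_i(t-b_i)_+$, and $h_6=t^2(D-\varepsilon^2)$. In both cases $D$ is bounded, so $h(t)\to0$ as $t\downarrow0$. By (P1), $h$ is positive for small $t$.

Let $S$ be the support of $\bm p(t)$. It equals $\{i\mid b_i<t\}$ for $h_5$. It equals $\{i\mid\lambda(t)-c_i<tq_i\}$ for $h_6$, where $\lambda(t)$ is non-increasing by \eqref{eq:lambda}. In both cases $S$ grows with $t$ and eventually contains all indices. Consider an interval on which $S$ is constant. There
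$$
h_5'=2Z\,\big(1-(1+\varepsilon)q_S\big).
$$
For $h_6$, equation \eqref{eq:sysb} gives $\lambda(t)=(c_S-t(1-q_S))/|S|$, and hence
$$
h_6=\sum_{i\in S}\Big(c_i-\frac{c_S}{|S|}\Big)^2+t^2\Big(\frac{(1-q_S)^2}{|S|}+\sum_{i\notin S}q_i^2-\varepsilon^2\Big).
$$

Thus $h$ is continuous and, except at finitely many points, $h'=gv$. Here $g=2Z$ or $g=2t$ is positive and increasing, and $v$ is a non-increasing step function whose last value is negative. Let $t_0=\inf\{t>0\mid v(t)<0\}$. On $(t_0,\infty)$, the derivative is negative and decreasing, so $h$ is decreasing and concave. The behaviour of $h$ near zero forces $t_0>0$. On $(0,t_0)$, the function $h$ is non-decreasing and therefore positive.
\end{proof}

\end{document}
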